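# Optimal No-regret Learning under Arbitrary Feedback Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learner who faces a new decision problem in every round, chosen by an oblivious adversary. The outcomes are *iid* from an unknown distribution and are seen only through action-dependent signals. As in a first-price auction with announced winning bids, she may give up a round to watch the outcome in full. We determine the minimax regret for **every** such feedback rule and every horizon $T$. Up to factors polylogarithmic in $T$ and in the numbers of actions and outcomes, it equals
$$\min_{1\le M\le\sqrt T}\Big\{T/M+\sqrt{T\,V(M)}\Big\},$$
where the *splitting number* $V(M)$ is the worst-case value of an explicit convex program.

For nested signals the regret is $\widetilde\Theta(\min\{\sqrt{dT},T^{2/3}\})$, where $d$ is the Strahler number of the signal tree. This explains both the $\sqrt T$ upper bound and the $T^{2/3}$ lower bound of Han, Zhou and Weissman. Any fixed number of simultaneous first-price auctions can be learned from winning bids with $\widetilde O(\sqrt T)$ regret, under arbitrarily correlated prices and arbitrary valuations. Win/lose feedback combined with costly watching has regret $\widetilde\Theta(T^{3/5})$. Every exponent in $[1/2,2/3]$ occurs.

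## 1 Introduction

An exchange that runs first-price auctions decides what its bidders are told afterwards. It may announce the winning bid, report only who won, or disclose something in between. A bidder whose valuation changes from one auction to the next must learn the competition from these disclosures, and her own bids determine what she sees. A retailer who observes sales instead of demand is in the same position.

Han, Zhou and Weissman [HZW20] studied this problem with *iid* competing bids, adversarial private values and announced winning bids. They proved that the auction can be learned with $\widetilde O(\sqrt T)$ regret. They also proved that a general contextual bandit with the same feedback graph, and full cross learning between contexts, can force $\Omega(T^{2/3})$ regret. The feedback graph therefore misses something, and they supplied it through an interval-splitting argument tailored to the auction's payoff.

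This separation raises a basic question: *which property of a feedback rule determines the optimal regret?* We answer it for arbitrary signals and payoffs. The one feature of the auction that we keep is the option to sacrifice a round and observe the outcome, which a bidder does by bidding zero.

### 1.1 Key Challenge

The outcome space $\Omega$ may be far larger than $T$, so the outcome distribution $P$ cannot be learned. A new payoff must be evaluated by combining fragments of information from unrelated past actions. Both the best combination and its accuracy depend on $P$, and confidence widths valid for all $P$ are too wide even in the single-item auction.

In [HZW20], the order of the bids dictates the combination. Its variance depends only on a fixed histogram, which can be estimated once. A general feedback rule has no such order and no such histogram.

The lower bound has its own difficulty. A single distribution must make many different decisions hard, and the decision problems themselves must not reveal that distribution.

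### 1.2 Our Algorithms and Results

We *split* a payoff into pieces, each observable under one earlier action, and a remainder that requires watching. The *load* of an outcome is the sum of the squared pieces at that outcome. The splitting number $V(M)$ is the largest total load that $M$ actions can force on a single outcome.

- **Upper bound.** We choose the splits by online load balancing, without knowing $P$. Their variances are tested on a small held-out sample. The bound on the total load is also what allows this sample to be reused.
- **Lower bound.** The saddle point of the program defining $V(M)$ gives a least favorable distribution and pointwise bounded perturbations of it. An adversary that tracks a Gaussian posterior turns these into hard decisions.
- **Applications.** Finding the regret of a feedback rule becomes a short calculation that involves no learning algorithm. For winning-bid feedback, the calculation shows that $\widetilde O(\sqrt T)$ regret is attainable for *every* bounded observable payoff.

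### 1.3 Related Work

The closest work is [HZW20]. Our splits generalize its interval splitting, and we borrow its use of a held-out sample inside the multi-level scheme of [Aue02]. Other auction feedback models have been analyzed one at a time [BGM+19, CCC+24, FTP26]. For feedback graphs with many contexts, [WHZ24] identified the maximum acyclic subgraph number as the governing parameter. For a fixed control problem, [ZAL+25] used the width of an information order on policies. These parameters record whether one action suffices to evaluate another, and do not capture the pooling of partial information.

Finite partial monitoring games have four possible rates [BFP+14]. The constants depend on the game, so the classification does not determine the regret when the game is large compared with $T$. General upper bounds come from linear partial monitoring [KLK23], the decision-estimation coefficient [FKQR21] and regression oracles [BQJZ26]. They pay for a parameter dimension or an estimation complexity, which can be polynomial in $|\Omega|$ when $P$ is unrestricted. To our knowledge, matching bounds for every rule with only logarithmic dependence on its size were not known.

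The splitting number resembles the effective dimension of kernel bandits [VKM+13], except that the geometry is the unknown $L^2(P)$ and a signal reveals a whole subspace. Its dual form is a sum of efficient variances, as in the theory of incomplete data [vdV91, RRZ94]. Lemma 1 is the greedy load-balancing argument of [AAG+95]. Lemma 2 follows the reusable-holdout idea of [DFH+15], using the exponential mechanism [MT07] with the per-point accounting of [GLM+10, KMS21]. Section 5.1 uses Littlestone's mistake-bound strategy [Lit88] and the order-shattering count of [ARS02]. We prove all of these in the forms needed.

## 2 Problem Formulation and Main Results

### 2.1 Notation

We write $Pf$ for the mean of $f$ under $P$. A function is *$\sigma$-measurable* if it depends on $\omega$ only through $\sigma(\omega)$. Logarithms are natural unless a base is shown, and $c,C$ are positive absolute constants. We assume $T\ge16$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors in $T$, in the menu size, and in the number of signal levels or price ticks where these appear.

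### 2.2 Problem Setup

A *feedback rule* on a finite set $\Omega$ is any collection $\mathcal A$ of actions. Each action $a$ has a known signal map $\sigma_a$ on $\Omega$ and a known payoff $f_a:\Omega\to[0,1]$. The outcomes $\omega_1,\dots,\omega_T$ are *iid* from an unknown $P$.

In round $t$ the learner is shown a menu $A_t\subseteq\mathcal A$ of at most $K$ actions and an outside option of value $u_t\in[0,1]$. She does one of the following:

1. play $a\in A_t$, earn $f_a(\omega_t)$, and observe only $\sigma_a(\omega_t)$;
2. take the outside option, earn $u_t$, and observe nothing;
3. *watch*: earn $-1$ and observe $\omega_t$.

The sequence $(A_t,u_t)$ is fixed in advance by an adversary who knows $P$, and is revealed one round at a time. The regret is
$$\sum_{t=1}^T\max\Big\{u_t,\ \max_{a\in A_t}Pf_a\Big\}-\mathbb E[\text{total earnings}].$$
Let $R_T^\star$ be its infimum over policies of the supremum over $P$ and $(A_t,u_t)$.

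In the discretized auction of [HZW20], $\omega$ is the highest other bid. The menu consists of the bids $b\le v_t$, with signal $\max\{b,\omega\}$ and payoff $(v_t-b)\mathbb 1(\omega\le b)$, and $u_t=0$. A zero bid reveals $\omega$ and earns more than watching, so our upper bounds apply to that model.

**Definition 1 (Splitting number).** A *split* of an action $a$ over a list $(a_1,\dots,a_m)$ is an identity
$$f_a=\alpha+g_0+g_1+\dots+g_m,$$
where $\alpha$ is a constant, $g_0$ is any real function on $\Omega$, and $g_s$ is $\sigma_{a_s}$-measurable for $s\ge1$. Its *load* is the function $\ell=\sum_{s=0}^m g_s^2$. The *value* of a sequence $(a_1,\dots,a_M)$ is
$$\min\ \max_{\omega\in\Omega}\ \sum_{m=1}^M\ell_m(\omega),\tag{1}$$
where $\ell_m$ ranges over the loads of splits of $a_m$ over $(a_1,\dots,a_{m-1})$. The *splitting number* $V(M)$ is the supremum of (1) over $\mathcal A^M$.

The split $f_a=\frac12+(f_a-\frac12)$ shows that $V(M)\le M/4$.

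**Definition 2 (Online splitter).** An *online splitter of length $M$* assigns a split to every action and every list of fewer than $M$ actions. It has *capacity* $W$ if its loads satisfy $\sum_{m\le M}\ell_m(\omega)\le W$ for every sequence in $\mathcal A^M$ and every $\omega$.

### 2.3 Main Results

**Theorem 1 (Minimax regret of every feedback rule).** Suppose, as a normalization, that some payoff takes two values at least $1/2$ apart. Let
$$\rho(T)=\min_{1\le M\le\sqrt T}\Big\{\frac TM+\sqrt{T\,V(M)}\Big\}.$$
Then, for every $K\ge1$,
$$\frac{c\,\rho(T)}{\log^{3/2}T}\ \le\ R_T^\star\ \le\ C\log^4(KT)\sqrt{\log|\Omega|}\;\rho(T).$$

Theorem 1 follows from the next three statements, which do not need the normalization. The size of $\Omega$ enters only through Lemma 1, so it drops out whenever an explicit splitter is available.

**Theorem 2 (Upper bound).** Let $1\le M\le\sqrt T$ and $L=\lceil\log_2(KT^3)\rceil$. Given an online splitter of length $M$ and capacity $W>0$, Algorithm 1 has regret at most
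$$C\big(L\sqrt{WT}+LT/M+L^4M\big).$$

**Theorem 3 (Lower bound).** If $1\le M\le\sqrt T$ and $V(M)\ge1/T$, then
$$R_T^\star\ge\frac{c}{\log^{3/2}T}\min\Big\{\frac TM,\sqrt{T\,V(M)}\Big\}.$$

**Lemma 1.** If $|\Omega|\ge2$, there is an online splitter of length $M$ and capacity $3V(M)\log_2|\Omega|$.

*Proof of Theorem 1.* The upper bound follows from Theorem 2, Lemma 1 and $M\le T/M$.

For the lower bound, note that $V$ is nondecreasing and $1/16\le V(1)\le1/4$. If $M^2V(M)<T$ for all $M\le\sqrt T$, then $\rho(T)\le2T/\lfloor\sqrt T\rfloor\le4\sqrt T$, and Theorem 3 with $M=1$ suffices. Otherwise let $M$ be the smallest integer with $M^2V(M)\ge T$, so that $2\le M\le\sqrt T$. Then $\rho(T)\le2T/(M-1)\le4T/M$, and we apply Theorem 3 with this $M$. ∎

### 2.4 Organization

Sections 3 and 4 prove Theorems 2 and 3. Section 5 computes the regret of specific feedback rules, and Section 6 discusses the range of possible rates and open problems. The lemmas are proved in the appendix.

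## 3 Learning under an Arbitrary Feedback Rule

### 3.1 Main Idea: Splits and Threads

A *thread* stores one watched outcome $X_0$, a list $(a_1,\dots,a_m)$ of played actions, and their signals $\sigma_{a_s}(X_s)$. Given a new action $a$, it applies the splitter and forms the estimate
$$\widehat f_a=\alpha+\sum_{s=0}^m g_s(X_s).\tag{2}$$
This is computable from the stored signals. If the $X_s$ are *iid* and independent of the list, the estimate is unbiased and has variance at most $P\ell_a$, where $\ell_a$ is the load of the split.

Suppose a thread could request an action whenever $P\ell_a>W/M$. The capacity bound would limit it to fewer than $M$ requests. Then $n$ threads would reach accuracy about $\sqrt{W/(Mn)}$ using $n$ watched rounds and $Mn$ requests. Taking $n=T/M$ gives the two main terms of Theorem 2.

Since $P\ell_a$ is unknown, it must be tested on about $M$ further outcomes. We cannot afford a separate sample for each thread, so many threads share one sample and query it adaptively. Two devices keep this valid. The tests are randomized, so that a thread does not overfit. The thread allowed to make a request is drawn independently of all answers, so that no thread affects the list of another at its level.

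### 3.2 A Master Algorithm

Set
$$J=\lceil\log_2(T/M)\rceil,\qquad \eta=\frac1{4\log(eM)},\qquad N=\Big\lfloor\frac{ML}{\eta}\Big\rfloor,\qquad \varepsilon_j=85\sqrt{\frac{W}{2^jM}}.$$
Level $j\in\{1,\dots,J\}$ has $L$ *groups*. Each group has $2^j$ threads and its own held-out sample $Z_1,\dots,Z_N$.

A *candidate set* $B$ consists of actions and possibly the outside option. When asked about $B$, a thread whose list has $M$ entries is *full* and answers "pass". Any other thread computes, for each action $a\in B$, the score
$$\theta_a=\frac\eta W\sum_{i=1}^N\ell_a(Z_i).$$
It then requests $a$ with probability proportional to $e^{\theta_a}$, and passes with probability proportional to $e^{2L}$. The outside option is never requested.

> **Algorithm 1.** First watch enough rounds to give every group its held-out sample and every thread its own $X_0$. In each later round, let $B$ consist of $A_t$ and the outside option. For $j=1,\dots,J$:
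>
> 1. Ask every level-$j$ thread about $B$, with fresh randomness. Independently draw a uniform level-$j$ thread $I$.
> 2. If $I$ requested an action, play it, append it and its signal to the list of $I$, and end the round.
> 3. Otherwise, if more than $1/8$ of the level-$j$ threads made requests, choose any member of $B$, discard the signal, and end the round.
> 4. Otherwise, call a group *ready* if at least half of its threads passed. For each action $a\in B$, average (2) over the passing threads of each ready group, and take a median of these averages. Estimate the outside option by $u_t$. Remove from $B$ every member whose estimate is more than $2\varepsilon_j$ below the largest.
>
> If the round has not ended after level $J$, choose any member of $B$ and discard the signal.

Lists change only in Step 2.

### 3.3 Analysis

The next lemma shows that a pass certifies a small variance on average, despite the reuse of the held-out sample.

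**Lemma 2.** Ask a single thread about a fixed sequence $B_1,\dots,B_r$, and append each of its requests to its list. Let $\ell_{i,a}$ be the load of $a$ at the $i$-th question, defined as zero if the thread is full. For every action $a\in B_r$,
$$\mathbb E\big[\mathbb 1(\text{the $r$-th answer is a pass})\;P\ell_{r,a}\big]\le7W/M.$$

*Proof of Theorem 2.* The initial phase has at most
$$\sum_{j=1}^JL(2^j+N)\le4LT/M+4L^4M$$
rounds, each with regret at most $2$. If it exhausts the horizon, we are done.

**Independence.** For each thread, draw $X_0,\dots,X_M$ *iid* from $P$ in advance, and use $X_s$ as the outcome of the round in which its $s$-th list entry is played. This leaves the law of the process unchanged, because each variable is used once and is selected before it is seen. Draw the indices $I$ in advance as well.

Fix a level $j$. The rounds that reach it, and their candidate sets, are functions of the variables attached to lower levels. Condition on those variables and on all level-$j$ indices $I$. Then three facts hold:

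- The groups of level $j$ are independent.
- Within a group, the lists and answers depend only on the held-out sample and the answering randomness. They are therefore independent of the threads' outcomes $X_s$.
- The list of a thread before round $t$ is produced by a fixed sequence of questions, namely those of the earlier rounds in which it was drawn as $I$. Hence Lemma 2 applies to its answer in round $t$.

**Accuracy.** Keep this conditioning. Fix a round that reaches level $j$ and a candidate action $a$, and put $n=2^j$. For one group, let $E$ be the sum of $\widehat f_a-Pf_a$ over the threads that pass and are not full. Given the lists and answers, the summands are independent and centered. Lemma 2 therefore gives $\mathbb E[E^2]\le7nW/M$.

Call the group *bad* if $|E|>n\varepsilon_j/2$. By Chebyshev's inequality this has probability at most $28/85^2\le2^{-8}$. So at least $L/4$ groups are bad with probability at most $2^L(2^{-8})^{L/4}=2^{-L}$. A union bound shows that, except with probability $TJK2^{-L}\le1/T$, fewer than $L/4$ groups are bad for every round, level and candidate.

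Next we show that no thread becomes full. A given answer is a request of score at most $L$ with probability at most $Ke^{-L}$. Hence, except with probability $TJKe^{-L}\le1/T$, every appended request has score greater than $L$. By the capacity bound, the scores of a thread's appended requests sum to at most $\eta N\le ML$. It therefore has fewer than $M$ entries.

Suppose both good events hold. In Step 4, at most $L/4$ groups are not ready and fewer than $L/4$ are bad. So more than half of the ready groups have averages within $\varepsilon_j$ of $Pf_a$, and so does the median. It follows that a best option is never removed, and that every survivor of level $j$ is within $4\varepsilon_j$ of optimal.

**Counting rounds.** At most $ML2^j$ rounds end in Step 2 of level $j$. Whenever more than $1/8$ of the threads make requests, Step 2 is triggered with conditional probability greater than $1/8$. The expected number of rounds ending in Step 3 is therefore at most $8ML2^j$.

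The regret after the initial phase is thus at most
$$2+18ML+\sum_{j=2}^J9ML2^j\cdot4\varepsilon_{j-1}+4T\varepsilon_J\le C\big(ML+L\sqrt{WT}\big),$$
where we used $T/M\le2^J\le2T/M$. ∎

## 4 Lower Bounds under an Arbitrary Feedback Rule

### 4.1 The Dual of the Splitting Number

Fix $a_1,\dots,a_M$ and write $f_m=f_{a_m}$. For a distribution $P$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$. Let $\Pi_s$ be conditional expectation given $\sigma_{a_s}$, and set
$$\Lambda_m=\mathrm{Id}+\sum_{s<m}\Pi_s.$$
Let $v_m(P)$ be the infimum of $P\ell$ over the splits of $a_m$ over $(a_1,\dots,a_{m-1})$.

**Lemma 3.** Let $V$ be the value of the sequence.

1. $V=\max_P\sum_mv_m(P)$.
2. If $Ph=0$ and $\|h\|>0$, then $v_m(P)\ge\langle f_m,h\rangle^2/\langle h,\Lambda_mh\rangle$.
3. There are a maximizer $P$ and functions $h_1,\dots,h_M$ such that
$$Ph_m=0,\qquad v_m(P)=\langle f_m,h_m\rangle=\langle h_m,\Lambda_mh_m\rangle,\qquad\max_\omega\sum_mh_m(\omega)^2\le V.$$

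The last inequality allows us to perturb $P$ in all the directions $h_m$ at once.

### 4.2 Proof of Theorem 3

Take a sequence of value $V\ge V(M)/2$. Let $P$, $h_m$ and $v_m=v_m(P)$ be as in Lemma 3(3). The indices with $v_m<V/(2M)$ contribute at most $V/2$ to the sum. The others fall into at most $\log_2(4M)\le2\log T$ dyadic classes. Hence there are a set $S$ of indices and a number $v$ with
$$v\le v_m<2v\ \ (m\in S),\qquad |S|\,v\ge\frac{V}{8\log T},\qquad v\ge\frac V{2M}\ge\frac1{4T^{3/2}}.\tag{3}$$
Let $n=\lfloor T/|S|\rfloor$. Then $n\ge|S|$ and $n\ge T/(2|S|)$.

Fix a policy with worst-case regret $R$. If $R>n$ we are done, so assume $R\le n$. Every choice has nonnegative regret, and watching has regret at least $1$. The expected number of watched rounds is therefore at most $n$ on every instance.

**The distributions.** Let $\kappa=c_0/\log T$ for a small absolute constant $c_0$, and let $\psi$ clip its argument to $[-1/4,1/4]$. For $x\in\mathbb R^S$ define
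$$H_x=\frac1{\sqrt{nv}}\sum_{m\in S}x_mh_m,\qquad q_x=1+\psi(\kappa H_x)-P\psi(\kappa H_x),\qquad Q_x=q_xP.$$
Each $Q_x$ is a probability distribution, and $q_x\ge1/2$. Write $q_x=1+\kappa H_x+e_x$. Since $PH_x=0$, the error $e_x$ is the centered version of $\psi(\kappa H_x)-\kappa H_x$.

The true distribution is $Q_\xi$, where $\xi$ is a standard Gaussian vector. For each $\omega$, the variable $\kappa H_\xi(\omega)$ is centered Gaussian. By Lemma 3(3) and (3), its variance is at most
$$\kappa^2V/(nv)\le8\kappa^2\log T=:\tau^2.$$
The Cauchy–Schwarz inequality and the Gaussian tail bound give, for small enough $c_0$,
$$\mathbb E\|e_\xi\|^2\le\sqrt6\,\tau^2e^{-1/(64\tau^2)}\le\kappa^2T^{-30}.\tag{4}$$

**The menus.** For each $m\in S$, in increasing order, there is a phase of $n$ rounds with menu $\{a_m\}$. Leftover rounds are arbitrary. Define a vector $b_m$ and a symmetric matrix $G_m$ by
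$$b_m^\top x=\langle f_m,H_x\rangle,\qquad x^\top G_mx=n\langle H_x,\Lambda_mH_x\rangle.$$
The matrices $G_m$ are positive semidefinite and increasing in $m$. Let $G_m^-$ be the matrix of the preceding phase, or $0$ for the first phase. The adversary privately draws
$$Y_m=(G_m-G_m^-)^{1/2}\xi+\text{independent standard Gaussian noise}.$$
Given $Y_{\le m}$, the vector $\xi$ is Gaussian with some mean $\widehat\xi_m$ and covariance $(\mathrm{Id}+G_m)^{-1}$. The outside option in phase $m$ is
$$\bar u_m=Pf_m+\kappa\,b_m^\top\widehat\xi_m,$$
clipped to $[0,1]$. All of this is drawn before play begins, so the adversary is oblivious.

**A reflection.** Fix a round in phase $m$, and let $w^2=b_m^\top(\mathrm{Id}+G_m)^{-1}b_m$. Applying Cauchy–Schwarz with the $m$-th coordinate vector gives
$$w^2\ge\frac{v_m^2/(nv)}{1+v_m/v}\ge\frac v{3n}.\tag{5}$$
Put
$$\zeta=b_m^\top(\xi-\widehat\xi_m)/w,\qquad z=(\mathrm{Id}+G_m)^{-1}b_m/w,\qquad\xi'=\xi-2\zeta z.$$
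Given $Y_{\le m}$, the variable $\zeta$ is standard Gaussian and independent of $\xi-\zeta z$. So $(\xi',Y_{\le m})$ has the same law as $(\xi,Y_{\le m})$. Moreover $z^\top G_mz\le1$, and
$$Q_\xi f_m-\bar u_m=\kappa w\zeta+\langle f_m,e_\xi\rangle,\qquad Q_{\xi'}f_m-\bar u_m=-\kappa w\zeta+\langle f_m,e_{\xi'}\rangle.\tag{6}$$

Let $\mathcal E$ be the event that $1\le|\zeta|\le2$ and $\|e_\xi\|,\|e_{\xi'}\|\le\kappa T^{-10}$. By (4), it has probability at least $0.27-2T^{-10}\ge1/4$. By (3) and (5), $T^{-10}\le w/2$. So on $\mathcal E$ the two quantities in (6) have opposite signs and absolute value at least $\kappa w/2$. In particular $\bar u_m\in[0,1]$, and no clipping occurs.

**Indistinguishability.** On $\mathcal E$, compare the laws of the learner's history under $Q_\xi$ and $Q_{\xi'}$, with the same outside options. Let
$$\delta=q_\xi-q_{\xi'}=2\kappa\zeta H_z+e_\xi-e_{\xi'}.$$
We bound KL divergence by $\chi^2$ divergence and use $q_{\xi'}\ge1/2$. A play of $a_s$ then contributes at most $2\|\Pi_s\delta\|^2$, and a watched round at most $2\|\delta\|^2$. Each phase has $n$ rounds, and at most $n$ rounds are watched in expectation. The chain rule gives
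$$\mathrm{KL}\le2n\Big(2\|\delta\|^2+\sum_{s<m}\|\Pi_s\delta\|^2\Big)\le4n\langle\delta,\Lambda_m\delta\rangle\le4\big(32\kappa^2+8nM\kappa^2T^{-20}\big)\le\tfrac12,$$
where we used $\|\Lambda_m\|\le M$ and took $c_0$ small.

By Pinsker's inequality, the probabilities of playing $a_m$ in this round differ by at most $1/2$. Under one distribution, not playing $a_m$ costs at least $\kappa w/2$. Under the other, playing it costs at least $\kappa w/2$. The two expected regrets therefore sum to at least $\kappa w/4$ on $\mathcal E$.

The expected regret of this round is a function of $(\xi,Y_{\le m})$. By the reflection symmetry, its average is at least $\kappa w/32$. Summing over the $|S|n$ rounds and using (3) and (5),
$$R\ge\frac\kappa{32}\sqrt{\frac{|S|n\cdot|S|v}3}\ge\frac{\kappa}{32}\sqrt{\frac{TV}{48\log T}}.\qquad∎$$

## 5 Applications to Censored Feedback and First-price Auctions

For a family of signal maps, its *full rule* consists of all pairs $(\sigma,f)$ with $\sigma$ in the family and $f:\Omega\to[0,1]$ being $\sigma$-measurable. An upper bound for the full rule holds for all observable payoffs at once.

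### 5.1 Nested Feedback

Let $\sigma_0,\dots,\sigma_k$ be signals such that $\sigma_0$ is constant and each $\sigma_{j-1}$ is a function of $\sigma_j$. Their cells form a tree whose nodes at depth $j$ are the cells of $\sigma_j$. Give the leaves rank $0$. Give every other node the largest rank among its children, plus one if at least two children attain it. The rank $d$ of the root is the *Strahler number* of the tree.

**Corollary 1.** If $d\ge1$, the full rule has $R_T^\star=\widetilde\Theta(\min\{\sqrt{dT},T^{2/3}\})$, with no dependence on $|\Omega|$.

Under winning-bid feedback, each node has at most one child that is not a singleton, so $d=1$. A chain of $k$ actions with unconstrained binary rewards has $d=k$. The two problems separated in [HZW20] are thus the two extremes of Corollary 1, and their signals alone account for the difference.

*Proof. Upper bound.* At each internal node fix a preferred child of largest rank, and in each leaf fix one outcome. Let $\pi_j(\omega)$ be the outcome reached by following preferred children from the depth-$j$ cell of $\omega$. Call $p$ a *revision* of $\omega$ if $\pi_p(\omega)\ne\pi_{p-1}(\omega)$. At a revision, $\omega$ enters a non-preferred child and the rank drops. So each $\omega$ has at most $d$ revisions.

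Given a list, sort its entries by decreasing signal depth, placing the watched outcome first with depth $k$. For $i\ge0$, block $i$ consists of positions $2^i,\dots,2^{i+1}-1$. Let $t_i$ be the depth at its last position, or $0$ if the block is incomplete. Split a new action $(\sigma_j,f)$ as
$$f=f\circ\pi_0+\sum_{i\ge0}\big(f\circ\pi_{\min\{j,t_i\}}-f\circ\pi_{\min\{j,t_{i+1}\}}\big),$$
dividing the $i$-th difference equally among the entries of block $i$.

That difference adds at most $2^{-i}$ to the load. It vanishes unless $\omega$ has a revision $p$ with $t_{i+1}<p\le\min\{j,t_i\}$. For such $p$, the number $n_p$ of entries of depth at least $p$ is less than $2^{i+2}$. The load is therefore at most $4\sum_p1/n_p$, summed over the revisions $p\le j$. Appending the action increases each of these $n_p$ by one, so the splitter has capacity $4d(1+\log M)$.

Theorem 2 with $M=\lfloor\sqrt T\rfloor$ gives $\widetilde O(\sqrt{dT})$. The trivial splitter, of capacity $M/4$, gives $\widetilde O(T^{2/3})$ with $M=\lfloor T^{1/3}\rfloor$.

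*Lower bound.* Say that a node *shatters* depths $j_1<\dots<j_r$, all greater than its own, if it contains outcomes $\omega(y)$, $y\in\{\pm1\}^r$, with the following property. Whenever $y$ and $y'$ first differ in coordinate $i$, we have $\sigma_j(\omega(y))=\sigma_j(\omega(y'))$ exactly for $j<j_i$.

A leaf shatters the empty set. A node shatters every set shattered by one of its children. If two children at depth $j$ both shatter $F$, the parent also shatters $\{j\}\cup F$. By induction, the root shatters at least $2^d$ sets. At most $(k+1)^r$ sets have size at most $r$, so some shattered set has size $r\ge d/\log_2(k+1)$.

Let $P$ be uniform on the corresponding outcomes. Let $a_m$ have signal $\sigma_{j_m}$ and payoff $(1+y_m)/2$ on them. The bit $y_m$ is independent of all earlier signals, so Lemma 3(2) with $h=y_m$ gives $v_m(P)\ge1/4$. Hence $V(M)\ge M/4$ for $M\le r$. Apply Theorem 3 with $M=\min\{r,\lfloor T^{1/3}\rfloor\}$. ∎

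### 5.2 Simultaneous Auctions with Correlated Prices

Suppose $k$ items are sold simultaneously in each round, with bids and prices in $\{0,1/q,\dots,1\}$. The vector $\omega$ of highest other bids has an arbitrary joint distribution. A bid vector $b$ reveals $(\max\{b_i,\omega_i\})_{i\le k}$. These signals are not nested. After rescaling to $[0,1]$, their full rule includes every valuation over bundles minus payments.

**Corollary 2.** With $K=(q+1)^k$, the full rule satisfies
$$\widetilde\Omega\big(\min\{2^{k/2}\sqrt T,\ T^{2/3}\}\big)\le R_T^\star\le Ck3^k\sqrt T\log^4(qT).$$
In the upper bound, watching can be replaced by bidding zero.

*Proof.* For a set $S$ of items, let $\omega^S$ be $\omega$ with the coordinates outside $S$ set to zero. For an action with bid vector $b$ and payoff $f$, inclusion–exclusion gives
$$f=\sum_S\varphi_S,\qquad\varphi_S(\omega)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(\omega^{S'}).$$
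The function $\varphi_S$ depends only on the coordinates in $S$, and $|\varphi_S|\le2^{|S|}$. It vanishes unless $b$ *loses on $S$*, meaning $b_i<\omega_i$ for all $i\in S$, because otherwise its terms cancel in pairs.

Take $\alpha=\varphi_\emptyset$. For $S\ne\emptyset$, let $n_S(\omega)$ be one plus the number of listed bid vectors that lose on $S$. Assign $\varphi_S/n_S$ to each of those entries and to $g_0$. This is a valid split, since a bid vector that loses on $S$ reveals every coordinate on which $\varphi_S/n_S$ depends.

Fix $\omega$. Each action with $\varphi_S(\omega)\ne0$ increases $n_S(\omega)$ when it is appended. So over the whole sequence, the pieces coming from $S$ have sum of squares at most $4^{|S|}(1+\log M)$. By the triangle inequality in $\ell^2$, the capacity is at most
$$\Big(\sum_S2^{|S|}\Big)^2(1+\log M)=9^k(1+\log M).$$
Apply Theorem 2 with $M=\lfloor\sqrt T\rfloor$.

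For the lower bound, let $P$ be uniform on $\{0,1\}^k$ and list the nonempty sets $S$ by increasing size. The action for $S$ bids $0$ on $S$ and $1$ elsewhere. Its payoff is $(1+\chi_S)/2$, where $\chi_S=\prod_{i\in S}(-1)^{\omega_i}$. This parity is orthogonal to every function of any one earlier signal. Lemma 3 gives $V(M)\ge M/4$ for $M<2^k$. Apply Theorem 3 with $M=\min\{2^k-1,\lfloor T^{1/3}\rfloor\}$. ∎

### 5.3 Win/Lose Feedback with Costly Watching

Return to one item, and suppose a bid $b$ reveals only $\mathbb 1(\omega\le b)$. This feedback alone leads to $\widetilde\Theta(T^{2/3})$ regret [BGM+19]. So does watching alone, for which $V(M)=\Theta(M)$. The combination is polynomially better than either.

**Corollary 3.** If $q\ge T^{1/5}$, the full rule of win/lose signals has $R_T^\star=\widetilde\Theta(T^{3/5})$.

*Proof. Upper bound.* Fix $P$ and bids $b_1,\dots,b_M$. Write $f_m=\alpha_m+\beta_mx_m$, where $x_m=\mathbb 1(\omega\le b_m)$ and $|\beta_m|\le1$. Put the indices into at most $\sqrt M+1$ buckets according to $\lfloor\sqrt M\,Px_m\rfloor$. The indicators within a bucket agree outside a set of probability at most $1/\sqrt M$.

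If $m$ is the $i$-th member of its bucket, assign $\beta_mx_s/i$ to each earlier member $s$, and the rest of $\beta_mx_m$ to $g_0$. Then $v_m(P)\le1/i+1/\sqrt M$. Lemma 3(1) gives $V(M)\le C\sqrt M\log(eM)$. Apply Theorem 1, taking $M=\lfloor T^{2/5}\rfloor$.

*Lower bound.* Let $r=\lfloor T^{1/5}/4\rfloor$, which we may assume positive, and let $P$ be uniform on $4r$ prices $p_1<\dots<p_{4r}$. For $i=r+1,\dots,3r$, repeat $r$ times the bid $p_i$ with payoff $\mathbb 1(\omega\le p_i)$.

For each of these repetitions use $h=\mathbb 1(\omega=p_i)-\mathbb 1(\omega=p_{i+1})$. Then $\langle f_m,h\rangle=1/(4r)$ and $\|h\|^2=1/(2r)$. Also $\Pi_sh=0$ for lower bids, and $\|\Pi_sh\|^2\le1/(3r^2)$ for the bid $p_i$. Thus $\langle h,\Lambda_mh\rangle\le1/r$ and $v_m(P)\ge1/(16r)$. It follows that $V(2r^2)\ge r/8$, and Theorem 3 completes the proof. ∎

## 6 Extensions and Discussions

### 6.1 Every Exponent between 1/2 and 2/3 Occurs

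Fix $\gamma\in[0,1]$ and let $\Omega=\{\pm1\}^T$. Action $i$ reveals $\omega_i$ and pays $(1+i^{(\gamma-1)/2}\omega_i)/2$. With $P$ uniform and the sequence $1,\dots,M$, Lemma 3 gives $V(M)\ge M^\gamma/4$.

Conversely, divide $f_i-\frac12$ equally among $g_0$ and the earlier copies of action $i$. This splitter has capacity at most
$$(1+\log M)\sum_{i\le M}i^{\gamma-1}\le M^\gamma(1+\log M)^2.$$
Theorems 2 and 3 with $M=\lfloor T^{1/(2+\gamma)}\rfloor$ give $R_T^\star=\widetilde\Theta(T^{(1+\gamma)/(2+\gamma)})$.

### 6.2 Concluding Remarks and Open Problems

With stochastic outcomes and adversarial decision problems, the regret is governed by how well new payoffs can be split over old signals. Three questions remain.

First, the upper bound relies on watching. The lower bound still holds without that option, but it need not be tight. Second, the lower bound lets the adversary choose the menus and outside options, so a prescribed family of contexts may be easier. Third, we do not know the best dependence on $|\Omega|$ in Theorem 1. It comes entirely from the gap between online and offline splitting.

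## Appendix A Proof of Main Lemmas

### A.1 Proof of Lemma 1

Let $p=\log_2|\Omega|$, and let $\|\cdot\|_p$ be the norm under counting measure. Write $F_m=\ell_1+\dots+\ell_m$. At step $m$, choose a split that minimizes $\|F_{m-1}+\ell_m\|_p$. This is a coercive convex program, so a minimizer exists.

Let $\ell_m^\star$ be optimal loads in (1) for the realized sequence, with partial sums $F_m^\star$. For $y\ge0$, the increment $(x+y)^p-x^p$ is nondecreasing in $x\ge0$. Therefore
$$\|F_m\|_p^p-\|F_{m-1}\|_p^p\le\|F_{m-1}+\ell_m^\star\|_p^p-\|F_{m-1}\|_p^p\le\|F_M+F_m^\star\|_p^p-\|F_M+F_{m-1}^\star\|_p^p.$$
Summing over $m$ gives $2\|F_M\|_p^p\le\|F_M+F_M^\star\|_p^p$. Hence
$$(2^{1/p}-1)\|F_M\|_p\le\|F_M^\star\|_p\le|\Omega|^{1/p}V(M)=2V(M).$$
Since $2^{1/p}-1\ge(\log2)/p$, we obtain $\max_\omega F_M(\omega)\le3pV(M)$. ∎

### A.2 Proof of Lemma 2

Let $Z'\sim P$ be independent of the held-out sample. Let $\mathbb P_0$ be the joint law of $(Z_1,\dots,Z_N,Z')$ and the $r$ answers. Let $\mathbb P_1$ be the corresponding law when the scores are computed from all $N+1$ points. Put
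$$Y=\mathbb 1(\text{the $r$-th answer is a pass})\;\ell_{r,a}(Z')/W\in[0,1].$$
Under $\mathbb P_0$ the point $Z'$ is independent of the answers, so we must show that $\mathbb E_0Y\le7/M$.

**Under $\mathbb P_1$.** The $N+1$ points play symmetric roles. Let $\theta$ be the score of $a$ at the last question. Given the points and earlier answers, a pass has probability at most $\min\{1,e^{2L-\theta}\}$. Hence
$$\mathbb E_1Y\le\frac{\mathbb E_1[\theta\min\{1,e^{2L-\theta}\}]}{\eta(N+1)}\le\frac{2L}{\eta(N+1)}\le\frac2M.\tag{7}$$

**Change of measure.** Let $D_i=\ell_{i,a'}(Z')/W$ if the $i$-th answer requests $a'$, and $D_i=0$ if it is a pass. There are at most $M$ requests, so the capacity bound gives $\sum_iD_i\le1$. Let $\bar D_i$ be the $\mathbb P_0$-conditional mean of $D_i$ given all $N+1$ points and the earlier answers.

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_0\exp\big(\sum_i(\bar D_i/2-D_i)\big)\le1$. By Markov's inequality,
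$$\mathbb P_0\Big(\sum_i\bar D_i>2\log(eM)\Big)\le\frac1M.\tag{8}$$
Including $Z'$ multiplies the weight of the $i$-th answer by $e^{\eta D_i}$. Using $1\le e^{\eta x}\le1+2\eta x$ on $[0,1]$,
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{i=1}^r\frac{e^{\eta D_i}}{\mathbb E_0[e^{\eta D_i}\mid\text{points, earlier answers}]}\ge\exp\Big(-2\eta\sum_i\bar D_i\Big).$$
Outside the event in (8), this ratio is at least $1/e$. Together with (7), this gives $\mathbb E_0Y\le e\,\mathbb E_1Y+1/M\le7/M$. ∎

### A.3 Proof of Lemma 3

The quantity $\sum_mP\ell_m$ is convex and continuous in the splits, which form an affine space. It is linear in $P$, which ranges over a compact simplex. The minimax theorem gives part 1. The minimum in (1) is attained by coercivity, and the maximum over $P$ is attained by upper semicontinuity. So a saddle point exists.

For part 2, any split of $a_m$ satisfies
$$|\langle f_m,h\rangle|=\Big|\langle g_0,h\rangle+\sum_{1\le s<m}\langle g_s,\Pi_sh\rangle\Big|\le(P\ell)^{1/2}\langle h,\Lambda_mh\rangle^{1/2}.$$

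For part 3, take a saddle point and let $h_m$ be the remainder $g_0$ of its $m$-th split. The splits are optimal in (1), so $\sum_mh_m^2\le V$ everywhere.

Each split also minimizes $P\ell_m$. Moving a constant between $\alpha$ and $g_0$ cannot decrease this quantity, so $Ph_m=0$. Moving a $\sigma_{a_s}$-measurable function between $g_s$ and $g_0$ cannot decrease it either, so $g_s=\Pi_sh_m$ in $L^2(P)$. Thus $f_m-\alpha=\Lambda_mh_m$ in $L^2(P)$, and
$$\langle f_m,h_m\rangle=\langle h_m,\Lambda_mh_m\rangle=P\ell_m=v_m(P).\qquad∎$$
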